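# On Discovering the Hierarchy in Hierarchical Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The efficiency guarantees of hierarchical reinforcement learning (HRL) usually assume that the agent is handed a decomposition of its environment into repeated subMDPs. We show that a nearly optimal decomposition can be computed. Suppose that an MDP with $S$ states has an unknown hierarchy of size $n$, of any depth, in which each subMDP has at most $d$ entrances and exits in total. For every fixed $d$, we find in polynomial time a hierarchy of size $O(n\log^2 S)$ whose subMDPs have $O(d^2)$ entrances and exits. The subMDPs may be arbitrarily large and densely connected, and neither degree nor treewidth is bounded. We require the successors of each state to be distinguishable, as they are in deterministic MDPs and for generic transition probabilities. Without this requirement the problem is at least as hard as graph isomorphism. As a consequence, under a separation condition and after a one-time exploration phase, an agent that is told no decomposition has regret and planning cost governed by the best hierarchy that exists.

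## 1 Introduction

A hierarchical agent solves a sub-problem once and reuses the solution wherever that sub-problem recurs [Sutton et al., 1999]. Wen et al. [2020] made the benefit precise. If the states split into $L$ subMDPs of at most $M$ states, in $K$ equivalence classes and with few exits, then regret and planning time depend on these quantities instead of the number of states. Their agent is given the partition and the equivalences. They close by suggesting that the same quantities could serve as an objective for *discovering* the structure.

It is not clear that such an objective can be optimized, even roughly. Cutting at bottlenecks is not enough, because there may be many overlapping bottlenecks, and two copies of a region are reusable only if they are cut in the same way. Searching for repeated regions is not enough either, because their occurrences overlap and need not form a partition. In a single corridor the problem is already the NP-hard smallest grammar problem [Charikar et al., 2005]. Approximation algorithms have been published for strings and trees, but we know of none for the transition graphs of general MDPs.

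**Contributions:** First, we extend the objective to hierarchies of any depth. Second, as our main result, we give a polynomial-time algorithm that comes within a factor $O(\log^2S)$ of the best hierarchy with boundaries of any fixed size. Third, we derive planning and regret guarantees for an agent that discovers its own hierarchy. Two lower bounds explain why we need distinguishable successors and a one-time exploration phase.

## 2 Problem formulation

Let $\mathcal M$ be a finite MDP with a set $\mathcal S$ of $S\ge2$ non-terminal states, actions $\mathcal A$, an initial state $s_0$, a terminal state $s_e\notin\mathcal S$, and rewards in $[0,1]$. The *successors* of $s$ are the states that some action reaches from $s$ with positive probability. Every state is reachable from $s_0$ and can reach $s_e$. Cycles are allowed, except in Section 5.

The successors of each state are arranged in a list. The **local model** of a state consists of the length of its list, the reward distribution of each action, and the probability with which each action selects each position of the list.

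Call $\mathcal M$ **tie-free** if no state has two successors that are equally likely under every action. In that case we sort each list by these probabilities. Any bijection that preserves transitions then preserves the lists, so the lists carry no extra information. Deterministic MDPs are tie-free. So, almost surely, are MDPs whose local models are drawn from Dirichlet priors. If there are ties, the lists are part of the input, as when a simulator numbers its outcomes.

Comparing two local models counts as one operation. Logarithms are to base 2.

## 3 Defining hierarchies of any depth

**Definition 1 (Boundary)** *An* entrance *of $X\subseteq\mathcal S$ is a state of $X$ that is $s_0$ or has a predecessor outside $X$. An* exit *is a state outside $X$ with a predecessor in $X$. The boundary $\partial X$ is the set of entrances and exits, and $\lambda(X)=|\partial X|$.*

**Definition 2 (Equivalence)** *An equivalence from $X$ to $X'$ is a bijection $X\cup\partial X\to X'\cup\partial X'$ that maps $X$ onto $X'$ and entrances onto entrances, and preserves the local model and successor list of every state of $X$.*

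For tie-free MDPs this is the equivalence of Wen et al. [2020], with the added condition that entrances correspond.

**Definition 3 (Hierarchy)** *A hierarchy is a list of subsets of $\mathcal S$, called* templates*, that includes $\mathcal S$. Each template is partitioned into at least two* parts*. Each part is a single state or comes with an equivalence to a template. The* size *of the hierarchy is the total number of parts. Its* width *is the largest $\lambda(X)$ over templates $X$.*

Starting from $\mathcal S$ and transporting the partitions along the equivalences gives a tree of nested sets. Its members other than single states are called **copies**, and its height is the **depth** of the hierarchy. For $d\ge2$, define

$$n_d(\mathcal M)=\text{the least size of a hierarchy of width at most }d .$$

Splitting $\mathcal S$ into single states shows that $n_d\le S$.

For a concrete case, consider a warehouse with $L$ halls of $K$ designs, each hall having at most $M$ states and a boundary of size at most $d$. Then $n_d\le KM+L$, whereas $S$ can be about $LM$. This is the setting of Wen et al. The halls may be open grids, and they may be connected by any network. If halls are also grouped into repeated wings, and wings into repeated sites, then $n_d$ can be as small as $O(\log S)$.

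## 4 Discovering a Near-Optimal Hierarchy

Fix $d\ge2$, and put

$$k=2d,\qquad q=2^k+d,\qquad w=2d^2+5d .$$

The algorithm builds a tree of nested regions from the successor lists alone. It then looks for repetition in that tree.

### 4.1 Parsing the MDP

Number the states in the order in which a depth-first search from $s_0$, following the lists, first visits them. Number $s_e$ last. For distinct sets, write $A\prec B$ if the highest-numbered state of their symmetric difference lies in $B$. This is a total order that extends inclusion.

We maintain a partition of $\mathcal S$ into **pieces**, initially single states. The **weight** of a union $A$ of pieces is $\sum_P2^{\lambda(P)}$, summed over its pieces. Call $A$ **reducible** if $\lambda(A)\le k$ and its weight exceeds $2^{\lambda(A)}$. The parser repeatedly merges the $\prec$-least reducible union into one piece. The merged sets are the **nodes** of the parse tree, and the pieces merged into a node are its **children**.

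### 4.2 Compressing the Parse

The **heavy child** of a node is its largest child, with ties broken by $\prec$. If all children are single states, we take the heavy child to be $\emptyset$. The other children are **light**. Following heavy children partitions the nodes into *heavy paths* [Sleator and Tarjan, 1983].

Let $Y$ be a node, and let $P$ be one of its children or $\emptyset$. The **step** $(Y,P)$ consists of:

- the states of $Y\setminus P$, with their local models and successor lists;
- the partition of $Y\setminus P$ into children;
- the sets $\partial Y$ and $\partial P$, each listed in increasing order.

Two steps are isomorphic if they differ only by a renaming of states. The **letter** of $Y$ is the isomorphism class of the step from $Y$ to its heavy child. Each heavy path thus spells a **word**. A segment of a heavy path **spans** its first node minus the heavy child of its last node.

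Letters can themselves be large, so we also share work between letters. A node is **wide** if it has more than $2q$ children. A **pattern** of a wide node $Y$ is a union $Z$ of light children that omits at most $q+1$ children of $Y$ and has $\lambda(Z)\le w$. Two patterns have the same **type** if some equivalence between them respects their partitions into children. The cost of a type is its number of children. A type *covers* $Y$ if $Y$ has a pattern of that type.

We use two published results. A *grammar* for a string is an acyclic context-free grammar with one rule per nonterminal that derives the string. Its size is the total length of the right-hand sides.

- **[Rytter, 2003]** Given a string of length $N\ge 2$ whose smallest grammar has size $g$, one can find in polynomial time a grammar with binary rules, size $O(g\log N)$ and height $O(\log N)$.
- **[Chvátal, 1979]** The greedy algorithm for weighted set cover on $N$ elements costs at most $1+\ln N$ times the optimum.

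---

**Algorithm 1:** Hierarchy Discovery

**Input:** MDP $\mathcal M$, boundary size $d$

**Step 1: Parse.** Merge the $\prec$-least reducible union until none remains.

**Step 2: Compress paths.** Concatenate the distinct words of heavy paths and apply Rytter's algorithm.

**Step 3: Share wide nodes.** Choose pattern types that cover all wide nodes, by greedy weighted set cover.

**Return** the following templates:

1. For each distinct word, the first node of a path that spells it, split according to $O(\log S)$ grammar symbols whose concatenation derives the word.
2. For each nonterminal that derives a substring of one of the words, a set spanned by a segment that spells it, split according to its rule.
3. For each distinct letter, the set spanned by one node with that letter. It is split into its children or, if the node is wide, into a pattern of a chosen type and the remaining children.
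4. For each chosen type, one pattern of that type, split into its children.

An entry with only one part is dropped, and references to it are redirected to that part.

---

### 4.3 Approximation Guarantee

**Theorem 1 (Hierarchy Discovery)** *For every MDP $\mathcal M$ and every $d\ge2$, Algorithm 1 runs in time $S^{O(d^2)}$. It returns a hierarchy of width at most $2d^2+5d$, depth $O(\log^2S)$, and size at most*

$$C_d\;n_d(\mathcal M)\,\log^2S,\qquad\text{where } C_d=2^{d^{O(d)}}.$$

The ratio does not depend on the depth of the best hierarchy, on the degrees of states, or on the number of parts in a template. The last of these is essential. In the warehouse example, templates have about $M$ and $L$ parts, and the treewidth can grow with both. A guarantee that lost a factor $\max(M,L)$ would be no better than the flat description.

The proof rests on a locality property of the parser. Take any set $X$ with a small boundary. The parser does not know $X$, and many of its nodes may cut across $X$. We show that it nevertheless switches between working inside and outside $X$ only a bounded number of times, and that each switch carries a bounded amount of information. Hence all copies of an unknown template are parsed in boundedly many ways, whatever surrounds them. This gives the words a small grammar. A separate argument shows that each wide node belongs almost entirely to one copy, whose template can pay for it. The full proof is in Appendix A.

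Some condition on ties is needed unless graph isomorphism has a polynomial-time algorithm.

**Proposition 1** *Suppose that equivalences may permute successor lists, provided they preserve transition probabilities and rewards. If a polynomial-time algorithm always returns a hierarchy of constant width and size at most $S^{1/3}n_2(\mathcal M)$, then graph isomorphism is in P.*

The proof is in Appendix B.1.

## 5 Planning and Learning with a Discovered Hierarchy

In this section every path in $\mathcal M$ has at most $H$ steps, every state has at most $b$ successors, and $\epsilon\in(0,1]$.

### 5.1 Planning

The planner of Wen et al. [2020] computes one option for each *exit profile*, that is, each assignment of values to the exits from a finite grid. It can be applied recursively to the templates.

**Proposition 2** *Given a hierarchy of size $n$, width $w$ and depth $D$, an $\epsilon$-optimal policy can be computed with $n|\mathcal A|b\,(2DH/\epsilon)^{O(w)}$ arithmetic operations.*

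The proof is in Appendix B.2. Algorithm 1 uses local models only to test which of them are equal. Its output therefore remains valid when their numerical values change, and can be reused for every model that a learner samples.

### 5.2 Regret Bound

Consider an agent that knows the successor lists and has a simulator. It is told neither a partition nor which states are alike. Call an MDP **$\gamma$-separated** if any two distinct local models with lists of equal length differ by at least $\gamma$ in some probability or mean reward. Bayesian regret is the expected total shortfall from the optimal value over $T$ episodes, with $\mathcal M$ drawn from the prior.

**Corollary 1** *Let the prior be supported on $\gamma$-separated MDPs with the given lists, with $n_d\le n$, and with at most $\kappa$ distinct local models (one can always take $\kappa=n$). After $\tilde O(S|\mathcal A|/\gamma^2)$ simulator calls and one run of Algorithm 1, posterior sampling achieves Bayesian regret*

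$$\epsilon T+\tilde O\big(H^{3/2}\sqrt{b\,\kappa\,|\mathcal A|\,T}\big)$$

*with $C_d\,n|\mathcal A|b\,(2H\log S/\epsilon)^{O(d^2)}$ planning operations per episode.*

The statistical gain comes from pooling states with equal local models, which is a known idea [Leffler et al., 2007, Asadi et al., 2019]. Theorem 1 supplies the computational gain. The number of simulator calls is optimal for discovery, up to logarithms.

**Proposition 3** *Let $|\mathcal A|\ge2$ and $\gamma\le1/4$. There are tie-free, $\gamma$-separated MDPs with common lists and $n_2=O(\log S)$ on which returning a valid hierarchy of size at most $S/8$, with probability $3/4$, requires $\Omega(S|\mathcal A|/\gamma^2)$ simulator calls.*

The proofs are in Appendices B.3 and B.4.

## 6 Summary of Results

| agent | one-time cost | regret bound | planning per episode |
|---|---|---|---|
| flat | none | $\tilde O(H^{3/2}\sqrt{MS\lvert\mathcal A\rvert T})$ | $O(S\lvert\mathcal A\rvert M)$ |
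| hierarchy given | none | $\epsilon T+\tilde O(H^{3/2}M\sqrt{K\lvert\mathcal A\rvert T})$ | $(KM+L)\lvert\mathcal A\rvert M\,(2H/\epsilon)^{O(d)}$ |
| hierarchy discovered | $\tilde O(S\lvert\mathcal A\rvert/\gamma^2)$ samples, $S^{O(d^2)}$ time | $\epsilon T+\tilde O(H^{3/2}M\sqrt{K\lvert\mathcal A\rvert T})$ | $C_d\,n_d\lvert\mathcal A\rvert M\,(2H\log S/\epsilon)^{O(d^2)}$ |

Table 1: Posterior sampling with known lists, in an MDP made of $L$ subMDPs from $K$ classes, each with at most $M$ states (exits included) and a boundary of size at most $d$. All regret entries use the bound of Wen et al. [2020]. The last row assumes $\gamma$-separation.

Here $n_d\le KM+L$. If the MDP has deeper structure than the given partition shows, $n_d$ can be exponentially smaller.

## 7 Related work

Subtask discovery has been approached through bottlenecks [McGovern and Barto, 2001], exits of repeated regions [Hengst, 2002], description length and model evidence [Thrun and Schwartz, 1995, Solway et al., 2014], and tangles of the transition graph [Shihab et al., 2026]. Formal results concern other objectives. Brunskill and Li [2014] study sample complexity across tasks, Jinnai et al. [2019] study the number of planning iterations, and Chua et al. [2023] recover exits from variation across training tasks. Recent analyses of hierarchical learning take the sub-problems as input [Drappo et al., 2024, Jonsson et al., 2026]. Generating options from a grid of exit values goes back to Hauskrecht et al. [1998].

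Our hierarchies are a form of hierarchical state machine [Alur and Yannakakis, 2001], or of hyperedge replacement grammar. The closest guarantees are the $O(\log N)$ ratio for strings [Rytter, 2003, Charikar et al., 2005] and the $O(r\log N)$ ratio for ordered trees with at most $r$ children per node [Jeż and Lohrey, 2016]. On strings and trees of bounded degree these are sharper than Theorem 1. The graph compressors of Peshkin [2007] and Maneth and Peternek [2017] are heuristics with, to our knowledge, no such guarantee.

Our proof borrows two ideas from structural graph theory. Lemma 2(b) says that nodes are *well-linked*. This notion, its use with submodularity, and the potential $\sum2^{\lambda}$ come from work on branch decompositions [Robertson and Seymour, 1991, Korhonen, 2025]. Lemma 3 is in the spirit of the dealternation lemma of Bojańczyk and Pilipczuk [2017]. They show that some optimal tree decomposition alternates little with respect to a given one. We show that one greedy parse alternates little across every small cut at once.

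## 8 Concluding Remarks

When a small hierarchy with small boundaries exists, a nearly as small one can be found in polynomial time. This is a statement about tractability, not a practical algorithm: $C_d$ is doubly exponential, and the exponent of the running time grows with $d$.

Several questions remain. Can the width be kept at $O(d)$, and the ratio reduced to $O(\log S)$? Does an isomorphism oracle suffice to handle ties? Can entrances be left unmatched, as in the original definition of Wen et al.?

## Broader Impact

This work is mathematical. Its effects would come through later methods for decomposing decision problems and would depend on where those are used.

# Appendices

## A Proof for Theorem 1

### A.1 Boundaries

Call the elements of $\mathcal S\cup\{s_e\}$ *vertices*. A state **touches** itself and its successors. Add a dummy element $\bot$ that touches $s_0$ and $s_e$ and lies outside every subset of $\mathcal S$. Then $\partial X$ is exactly the set of vertices touched both from $X$ and from outside $X$. Checking one vertex at a time gives

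$$\lambda(A\cup B)+\lambda(A\cap B)\le\lambda(A)+\lambda(B),\qquad \lambda(A\setminus B)+\lambda(B\setminus A)\le\lambda(A)+\lambda(B).\tag{1}$$

The boundaries of all four sets on the left lie in $\partial A\cup\partial B$.

By reachability, every nonempty set has an entrance and an exit, and $\lambda(\mathcal S)=2$. A set consists of the states that can be reached from its entrances without visiting an exit. So the sets with $\lambda\le w$ can be listed in time $S^{O(w)}$. For the same reason, an equivalence is determined by its values on the entrances.

An equivalence on $X$ restricts to an equivalence on any $Z\subseteq X$. Indeed, a state of $Z$ is an entrance of $Z$ exactly when it is an entrance of $X$ or has a predecessor in $X\setminus Z$.

**Lemma 1** *Segments of heavy paths that spell the same word span equivalent sets, with boundaries of size at most $2k$.*

**Proof:** Let the segment be $Y_1\supset\dots\supset Y_r$, and let $Y_{r+1}$ be the heavy child of $Y_r$. Every vertex that occurs in the step $(Y_i,Y_{i+1})$ is touched from $Y_i$ and from outside $Y_{i+1}$. So a vertex that occurs in steps $i<j$ lies in $\partial Y_l$ for all $i<l\le j$.

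The union of the steps is therefore obtained from disjoint copies of them by identifying consecutive boundary lists, position by position. Hence isomorphisms of the steps glue to a bijection. The boundary of $Y_1\setminus Y_{r+1}$ consists of the vertices of $\partial Y_1\cup\partial Y_{r+1}$ that this set touches. It is thus preserved by the bijection and has size at most $2k$. **q.e.d.**

### A.2 Properties of the parse

With two or more pieces, $\mathcal S$ has weight at least $8>2^{\lambda(\mathcal S)}$ and is reducible. So the parse ends with the single piece $\mathcal S$.

Relative to a set $X$, a piece is **inside** if it is contained in $X$, **outside** if it is disjoint from $X$, and **straddling** otherwise.

**Lemma 2** *Let $Y$ be a node, and let $\lambda(X)\le d$.*

*(a) Nodes are created in increasing $\prec$ order.*

*(b) If $Y$ is split into two nonempty unions of children, one of them has $\lambda\ge\lambda(Y)$.*

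*(c) If $Y$ straddles $X$, it contains a state of $\partial X$.*

*(d) Either $X$ meets at most $q$ children of $Y$, or $X$ contains all but at most $q$ of them.*

**Proof:** (a) A merge never raises the weight of a union of pieces. So a set that is reducible after a merge was reducible before it.

(b) A union $A\subsetneq Y$ of children precedes $Y$, so it was not reducible when $Y$ was created. Thus

$$\lambda(A)\le k\ \Longrightarrow\ \text{the weight of }A\text{ is at most }2^{\lambda(A)}.\tag{2}$$

If both unions had $\lambda\le\lambda(Y)-1$, the weight of $Y$ would be at most $2^{\lambda(Y)}$, a contradiction.

(c) We may assume that $Y$ is a minimal straddling node. Then $Y\cap X$ and $Y\setminus X$ are unions of children. By (b), we can name them $U$ and $W$ so that $\lambda(U)\ge\lambda(Y)$.

Suppose that $Y$ contains no state of $\partial X$. A vertex touched from both $U$ and $W$ lies in $\partial X$. It is therefore not in $Y$, so it is touched from outside $Y$, by itself or by $\bot$. It follows that $\partial Y=\partial U\cup\partial W$, and then $\lambda(U)\ge\lambda(Y)$ forces $\partial W\subseteq\partial U$. An entrance of $W$ is now a state of $Y$ touched from both $U$ and $W$, a contradiction.

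(d) We claim that at all times some union $X'$ of pieces has $\lambda(X')\le d$, contains every inside piece, and contains no outside piece. Initially take $X'=X$. If a new node $A$ is split by $X'$, then $A$ straddles $X$. By (b), either $\lambda(A\cap X')\ge\lambda(A)$ or $\lambda(A\setminus X')\ge\lambda(A)$. By (1), we can replace $X'$ with $X'\cup A$ or $X'\setminus A$, respectively, without increasing $\lambda$. This proves the claim.

Take $X'$ just before $Y$ is created, and let $Y_1=Y\cap X'$ and $Y_2=Y\setminus X'$. A vertex not in $\partial X'$ is touched from at most one of these sets, so

$$\lambda(Y_1)+\lambda(Y_2)\le\lambda(Y)+2\lambda(X')\le2k .$$

Either one of the two sets is empty, or (2) applies to one of them. So one of them consists of at most $2^k$ children. All inside children lie in $Y_1$, all outside children lie in $Y_2$, and by (c) at most $d$ children straddle $X$. **q.e.d.**

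By (c), at most $d$ pieces straddle $X$ at any time. All straddling nodes lie on at most $d$ upward paths of the parse tree, which we call **chains**.

### A.3 The parser rarely switches sides

Fix $X$ with $\lambda(X)\le d$. A **zone** is a maximal interval of the numbering of $\mathcal S$ that lies within $X$ or within its complement. Zones are indexed in increasing order.

A *stay* is a maximal period during which the depth-first search has a state of $X$ on top of its stack. A stay begins when an entrance is pushed or an exit is popped, so there are at most $d$ stays. The states numbered during one stay are consecutive. Hence there are at most $2d+1$ zones.

Call a merge, and the node it creates:

- **inner** if it uses no outside piece and at most one straddling piece;
- **outer** if it uses no inside piece and at most one straddling piece;
- **mixed** otherwise.

A **block** is a single mixed merge, a run of consecutive inner merges, or a run of consecutive outer merges.

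**Lemma 3** *The sequence of all merges splits into at most $c=d^{O(d)}$ blocks.*

**Proof:** Define the *trace* of a set $Y$ as follows. For each $v\in\partial X$ and each side (that is, $X$ or its complement with $\bot$), it records whether $Y$ contains none, some but not all, or all of the elements on that side that touch $v$. The trace determines $\partial Y\cap\partial X$.

Let $\alpha(Y)$ count the vertices of $\partial Y$ touched only from $X$, and let $\beta(Y)$ count those touched only from outside $X$. Then $\alpha$ depends only on $Y\cap X$, and $\beta$ only on $Y\setminus X$. So if $P\subseteq Q$ have the same trace,

$$\lambda\big(P\cup(Q\setminus X)\big)=\lambda(P)+\beta(Q)-\beta(P).\tag{3}$$

*Epochs.* A straddling node is *special* unless it has exactly one straddling child and has the same trace as that child. Along a chain the trace changes at most $4d$ times, so there are at most $2d+4d^2$ special nodes.

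The *top* of a merge is its highest-numbered state. By Lemma 2(a), tops never decrease. Remove the special merges, cutting the sequence there, and also cut wherever the zone of the top changes. This leaves $O(d^2)$ *epochs*. In an epoch, each merge joins inside pieces, joins outside pieces, or extends one straddling piece by non-straddling pieces without changing its trace.

*An exchange argument.* Suppose that $P$ is a straddling piece at some moment of an epoch. Suppose that later in the epoch it has grown to $Q$ and has gained an outside state. Then

$$P\cup(Q\setminus X)\prec\text{the set merged next at that moment}\ \Longrightarrow\ \beta(Q)>\beta(P).\tag{4}$$

Indeed, at that moment $P\cup(Q\setminus X)$ is a union of pieces with weight above $2^{\lambda(P)}$. If $\beta(Q)\le\beta(P)$, it is reducible by (3), contradicting the choice of the next merge. The same statement holds with the sides exchanged and $\alpha$ in place of $\beta$.

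*Rounds.* Consider an epoch whose tops lie in $X$; the other case is symmetric. Split it into *rounds*, the maximal runs of merges with the same top $t$. At the start of any round but the first, all straddling pieces lie below $t$. So do all outside states gained in the round. By (4), a straddling piece that gains an outside state in the round increases its $\beta$. Otherwise its $\beta$ is unchanged. Since $0\le\beta\le k$, all but at most $dk+1$ rounds consist of inner merges only.

*Within a round.* The sets merged in a round all contain $t$, so they are nested. A remaining round thus consists of some merges inside $X$, then one merge that yields a straddling piece, and then successive extensions of that piece.

We claim that any stretch of these extensions that adds states only from zones $1,\dots,z$ splits into at most $(k+3)^z$ blocks. For $z=1$ the stretch is one block. For $z\ge2$, assume by symmetry that zone $z$ lies in $X$. Cut the stretch before each extension that adds a state of zone $z$. The initial segment uses only lower zones. Every later segment is one such extension followed by extensions from lower zones.

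If a later segment takes $P$ to $Q$ and adds outside states, these lie in zones below $z$. So $P\cup(Q\setminus X)$ precedes the segment's first extension, and $\beta$ increases by (4). The other later segments leave $\beta$ unchanged and consist of inner merges. Hence at most $k$ later segments add outside states, and the rest form at most $k+1$ blocks. By induction, the number of blocks is at most

$$(k+1)(k+3)^{z-1}+2k+1\le(k+3)^z .$$

Since $z\le2d+1$, summing over rounds and epochs gives $d^{O(d)}$ blocks. **q.e.d.**

### A.4 Equivalent sets are parsed in few ways

The **view** of $X$ consists of:

1. the order of $X\cup\partial X$;
2. the sequence of inner and mixed merges, giving for each one its kind, the nonempty intersections of its children with $X$, and which of these children straddle $X$;
3. for each inner node $Y$ with a straddling child $P$, the isomorphism class of the step $(Y,P)$, and whether $P$ is an outer node.

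**Lemma 4** *Let $\lambda(X_0)\le d$. Over all equivalences from $X_0$ to sets $X$, the view of $X$, pulled back to $X_0$, takes at most $F=2^{d^{O(d)}}$ values.*

**Proof:** We reconstruct the view from $X_0$ and a record of $d^{O(d)}$ bits.

*The order.* For each stay, record the boundary vertex that starts it, the exits already visited, and the zone of the states it numbers. Here $s_e$ counts as visited from the start. This suffices to replay the search inside $X$. A stay ends when the search reaches an unvisited exit, or pops an entrance that was not pushed from $X$. Also record the zones and relative order of the exits, placing $s_e$ after all zones. This gives item 1 and the zone of every state of $X$.

*The record for a block.* Split the merges into at most $c$ maximal blocks, and record the kind of each. An outer block changes no intersection with $X$. For such a block, record only which straddling pieces grew.

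Now consider the start of an inner or mixed block. Let $B$ be the union of the outside pieces used by the first non-inner merge from this point on, or $\emptyset$ if there is no such merge. Partition the complement of $X$ into at most $d+2$ *units*:

- the set $P\setminus X$, for each straddling piece $P$;
- the set $B$;
- the remainder $R$, which contains $\bot$.

The units do not change before that non-inner merge.

Call a vertex a *port* if it lies in $\partial X$ or is touched from two units. A vertex touched from two units lies in the boundary of a straddling piece or of the non-inner node just mentioned. So there are at most $d+(d+1)k$ ports. Record:

- for each port, the units that touch it, and which vertex of $\partial X$ it is, if any;
- the zones and relative order of the ports outside $X$ and of the highest states of the nonempty units other than $R$;
- the weight of $B$, capped at $2^k+1$.

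This takes $O(d^3)$ bits.

*Replaying the block.* Call a set *visible* if it is a union of inside pieces, straddling pieces, and possibly $B$. Each boundary vertex of a visible set is a port or lies in $X\setminus\partial X$. So the record determines the boundary of every visible set, in order, and whether the set is reducible. It also determines $\prec$ among visible sets, because states on different sides can be compared by their zones.

Every merge up to and including the first non-inner one creates a visible set. That set is least among all reducible sets, and hence least among the visible reducible sets. We can therefore replay these merges one at a time and recognize where the block ends. The replay yields items 2 and 3. **q.e.d.**

### A.5 The words have a small grammar

Fix a hierarchy of width at most $d$ and size $n=n_d(\mathcal M)$. Two copies are **alike** if they have the same template and the same pulled-back view. Choose one **representative** from each class of alike copies. By Lemma 4, the representatives have at most $Fn$ parts in total.

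Consider a copy $X$ with $m$ parts, and write $X_i$ for those parts that are not single states. Let $\Gamma$ consist of the single-state parts and the states in all the $\partial X_i$, so that $|\Gamma|\le dm$. A node or leaf of the parse tree is **marked** if it contains a state of $\Gamma$. We use two facts.

- **(M1)** A node or leaf that meets $X$ is marked or is contained in some $X_i$. This follows from Lemma 2(c).
- **(M2)** At most $dm$ nodes have two or more marked children, and together they have at most $2dm$ marked children. This holds because the marked sets form a tree with at most $dm$ leaves.

**Lemma 5** *There is an acyclic system of rules of total length $G\le d^{O(d)}Fn\log S$ in which the word of every heavy path is derived by a nonterminal.*

**Proof:** Let $X$ be a copy. A node is **$X$-clean** in either of two cases:

- it is contained in $X$;
- it is inner, with a straddling child $P$ such that $|P\cap X|$ exceeds the size of every other child.

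In the second case $P$ is the heavy child, whatever lies outside $X$. An **$X$-fragment** is a maximal segment of a heavy path made of $X$-clean nodes.

The view determines the clean nodes and their letters. It also determines which clean node is the heavy child of which: a straddling child that is not outer is the latest listed node with its intersection with $X$. So alike copies have the same fragment words.

*Few fragments are cut off.* Call a node **$X$-dirty** if it is mixed, or is inner but not clean. Every node with a child inside $X$ is clean or dirty. An inner node that is not clean at least doubles the intersection of its chain with $X$. So there are at most $h=c+d\log S$ dirty nodes.

A fragment is *open* if it is not an entire heavy path. The nodes of a fragment are all inside or all straddling. An open inside fragment starts at the heavy child of a dirty node. A straddling fragment ends just above a dirty node or an outer node. In the latter case, the straddling child of its last node already existed when that node's block began, which happens at most $d$ times per block. So there are at most $2h+dc$ open fragments.

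*Fragments of a copy in terms of its parts.* Let $X$ have $m$ parts. An $X_i$-clean node is $X$-clean, directly from the definition. No node is clean for two different parts, because its light children would lie in both.

All children of an $X$-clean node meet $X$. By (M1), the node either has two marked children or has a child inside some $X_i$. In the latter case it is $X_i$-clean or $X_i$-dirty. By (M2), at most $m(d+h)$ nodes are $X$-clean but clean for no part.

Thus every $X$-fragment is either a fragment of a part, or a concatenation of open fragments of parts and of these leftover nodes. For each representative $X$ and each fragment of the second kind, write this concatenation as a rule. The total length of the rules is at most

$$G=Fn\,(d+3h+dc).$$

By induction on $|X|$, every fragment word of every copy is derived by a nonterminal. Indeed, a copy has the same words as its representative, whose rules refer only to letters and to words of smaller copies. For $X=\mathcal S$, the fragments are exactly the heavy paths. **q.e.d.**

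### A.6 The wide nodes have a cheap cover

**Lemma 6** *The wide nodes can be covered by pattern types of total cost at most $2(2d+cq)Fn$.*

**Proof:** For a copy $X$ and a node $Y$, let $I$ be the family of children of $Y$ that are inside $X$. Call $I$ **spread** if $|I|>q$ and no part of $X$ meets more than $q$ members of $I$. Let $Z(I)$ be the union of its members, leaving out the largest one unless that is a single state. Ties are broken as for heavy children.

*Every wide node is covered.* Let $Y$ be wide. Take a minimal copy $X$ that contains all but at most $q$ children of $Y$; the copy $\mathcal S$ qualifies. Then $|I|>q$. By minimality and Lemma 2(d), every part of $X$ meets at most $q$ children of $Y$. So $I$ is spread.

The set $Z(I)$ consists of light children and omits at most $q+1$ children. It is obtained from $Y\cap X$ by removing at most $d$ straddling children and at most one further node. Therefore

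$$\lambda(Z(I))\le k+d+(d+1)k=w,$$

and $Z(I)$ is a pattern of $Y$.

*The cost.* Alike copies have corresponding spread families, by items 1 and 2 of the view, and these give the same types. So it suffices to bound $\sum|I|$ over the spread families of one copy $X$ with $m$ parts.

By (M1), each member of $I$ is marked or lies in some $X_i$. If a member lies in $X_i$, then $Y$ also has a child outside $X_i$, because $X_i$ meets at most $q<|I|$ members. So $Y$ is one of the at most $c$ mixed nodes for $X_i$, and at most $q$ of its children lie in $X_i$. There are thus at most $cqm$ such members over all spread families.

By (M2), there are at most $2dm$ marked members beyond one per family. Hence $\sum(|I|-1)\le(2d+cq)m$. Finally $|I|\le2(|I|-1)$, and summing over the representatives gives the bound. **q.e.d.**

### A.7 Completing the proof

*Validity and width.* A light child that is not a single state is the first node of a heavy path. By Lemma 1 and the definition of types, every part in the output is a single state or is equivalent to a listed template. The root $\mathcal S$ is listed, since by Lemma 1 no smaller node starts a path with the same word. Templates of the first three kinds have $\lambda\le2k\le w$, and patterns have $\lambda\le w$.

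*Size.* By Lemma 5, there are at most $G$ distinct words and at most $G$ distinct letters. The string in Step 2 has length at most $S$ and has a grammar of size at most $2G$. So Rytter's grammar has size $O(G\log S)$ and height $O(\log S)$. The height bound lets any substring be written as a concatenation of $O(\log S)$ symbols.

The first two kinds of template therefore have $O(G\log S)$ parts in total. The third kind has at most $2qG$ parts. By Lemma 6, the fourth has at most $2(1+\ln S)(2d+cq)Fn$. The sum is at most $2^{d^{O(d)}}n\log^2S$.

*Depth.* Descending from one template of the first kind to the next takes $O(\log S)$ levels and ends at a light child. Letters and types preserve the sizes of children, so the number of states at least halves. The depth is $O(\log^2S)$.

*Time.* There are fewer than $S$ merges. By A.1, listing reducible unions and patterns, and comparing letters and types, takes time $S^{O(w)}$. The remaining steps are polynomial. **q.e.d.**

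## B Proofs for the Other Results

### B.1 Proof for Proposition 1

**Proof:** Let $G_0,G_1$ be graphs on $m$ vertices, with $m$ large. We may assume that they have no isolated vertices, by adding a universal vertex to each. Put $t=\lceil\log m\rceil$.

For each $u\in\{0,1\}^t$, build a room $R_u$ with states $(j,v)$, where $1\le j\le t$ and $v$ is a vertex of $G_{u_j}$. The state $(j,v)$ has reward $j/t$. A gate $g_u$ has reward $0$ and moves to a uniformly random state of $R_u$. Arrange the gates in a sequence that starts at $s_0$ and is followed by $s_e$.

From $(j,v)$, each of two actions moves to the next element of this sequence with probability $1/2$. Otherwise, the first action moves to $(j,v')$ for a uniformly random neighbor $v'$ of $v$, and the second moves to a uniformly random state of $R_u$. The MDP has $S=O(m^2\log m)$ states.

If $G_0\cong G_1$, the sets $\{g_u\}\cup R_u$ are all equivalent, so $n_2=O(m\log m)$. The algorithm then returns a hierarchy of size $o(m^2)$.

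Suppose instead that $G_0\not\cong G_1$. A set that splits a room has all $mt$ states of that room in its boundary. So no copy in a hierarchy of constant width splits a room. The smallest copy containing $R_u$ therefore has every state of $R_u$ as a separate part. The same then holds for an equivalent image of $R_u$ in its template.

That image is some room $R_{u'}$. Rewards and first-action transitions give $G_{u_j}\cong G_{u'_j}$ for all $j$, so $u'=u$. Thus every state of every room is a part of some template, and the size is at least $2^tmt\ge m^2$. The size of the output decides isomorphism. **q.e.d.**

### B.2 Proof for Proposition 2

**Proof:** Discard unused templates and put $\eta=\epsilon/(DH)$. Process the templates in order of height $j=1,\dots,D$.

The *abstract MDP* of a template has as its states the entrances of its parts. At a single-state part, the actions are the primitive ones. At an entrance of a larger part, the actions are the options already computed for that part's template. This MDP is acyclic.

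For each exit profile whose entries are multiples of $\eta$ in $[0,(D-j)H]$, solve the abstract MDP by backward induction. Store the solution as an option, with its expected reward and exit distribution from each entrance. There are at most $(D^2H^2/\epsilon+1)^w$ options per template and at most $wn$ abstract states in total. This gives the operation count.

Take any profile $J$ with entries in $[0,(D-j)H]$, any entrance, and any stationary policy $\pi$. We claim that some stored option has value under $J$ at least

$$\mathbb E_\pi\big[\,\text{reward}+J(\text{exit})-j\eta\tau\,\big],$$

where $\tau\ge1$ is the number of steps until $\pi$ exits the template.

Round $J$ down to a grid point $\tilde J$, and let $V$ be the optimal abstract value under $\tilde J$. Its entries lie in $[0,(D-j+1)H]$, so the induction hypothesis applies to each larger part, with exit values given by $V$. At single-state parts we use the Bellman inequality. Chaining these inequalities along a trajectory of $\pi$ gives

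$$V\ge\mathbb E_\pi\big[\text{reward}+\tilde J(\text{exit})-(j-1)\eta\tau\big].$$

The claim follows from $\tilde J\le J\le\tilde J+\eta$. At the root, $J=0$ and the loss is at most $D\eta H=\epsilon$. **q.e.d.**

### B.3 Proof for Corollary 1

**Proof:** We use Theorem 1 of Wen et al. [2020], in the form of their inequality (13). Suppose the prior respects a fixed partition with fixed equivalences. Suppose each subMDP has at most $M$ states including exits, and there are $\bar S$ internal states up to equivalence. Then posterior sampling with a deterministic $\epsilon$-optimal planner has Bayesian regret at most

$$\epsilon T+\tilde O\big(H^{3/2}\sqrt{M\bar S|\mathcal A|T}\big).$$

As in their own application, the planned policies may use options. The proof needs only that values-to-go lie in $[0,H]$.

Suppose first that the agent is told which states have equal local models, and conditions its prior on this. The partition into single states satisfies the hypothesis with $M\le b+1$ and $\bar S\le\kappa$. The output of Algorithm 1 is a valid hierarchy for every sampled MDP. Theorem 1 and Proposition 2 then give the planning cost.

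The actual agent estimates all probabilities and mean rewards to within $\gamma/5$. By Hoeffding's inequality, $O(\gamma^{-2}\log(S|\mathcal A|bT))$ calls per state-action pair suffice, with failure probability at most $1/T$. It declares two local models equal if their lists have the same length and all their estimates differ by less than $\gamma/2$. It then discards the samples.

Unless the estimation fails, this agent acts exactly like the informed one. Failure adds at most $H$ to the expected regret. **q.e.d.**

### B.4 Proof for Proposition 3

**Proof:** Take a complete binary tree with $N$ leaves, so that $S=2N-1$. At internal states one action moves left and the others move right. Leaves lead to $s_e$. All rewards are Bernoulli$(1/2)$, except that one leaf-action pair $(\ell,a)$ has mean $1/2+\gamma$. At each height there are at most two inequivalent subtrees, so $n_2\le6\log N$.

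The local model of $\ell$ is unique, so any valid hierarchy has $\ell$ itself as a single-state part of a template. A valid output of size at most $S/8$ thus yields a list of at most $N/4$ leaves that contains $\ell$.

Consider an algorithm that makes at most $Q$ calls and outputs such a list. Run it on the tree in which all means are $1/2$. For a uniformly random pair $(\ell,a)$, the list contains $\ell$ with probability at most $1/4$. The pair is queried at most $Q/(N|\mathcal A|)$ times in expectation.

Each of these queries contributes at most $3\gamma^2$ to the Kullback–Leibler divergence from the instance $(\ell,a)$. By the inequalities of Pinsker and Jensen, the average success probability over the instances is at most

$$\frac14+\sqrt{\frac{3Q\gamma^2}{2N|\mathcal A|}} .$$

Success probability $3/4$ therefore requires $Q\ge N|\mathcal A|/(6\gamma^2)$. **q.e.d.**
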